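# Posterior contraction in nonparametric regression with arbitrarily varying residual density

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the posterior of a regression function with a Gaussian process (GP) prior when the residual density is unknown, symmetric, and not the same for all observations. Pati and Dunson (2014) gave a consistency theorem for identically distributed residuals and left the predictor-dependent case open. We enlarge their probit stick-breaking mixtures by a geometric number of random steps. The posterior then contracts at the adaptive minimax rate, up to the same logarithmic factor as for Gaussian residuals, even if every observation has its own residual density. Only bounded Fisher information and a bounded logarithmic moment are needed, so the residual densities need not be estimable or lie in the support of the prior. For the original predictor-dependent priors we settle the consistency question. Errors in the regression function are truncated at one. A counterexample shows that some truncation is necessary for rough regression functions, also in the theorem of Pati and Dunson.

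**Keywords** Adaptive rate · Gaussian process · Heteroscedasticity · Misspecification · Nonparametric regression · Symmetrized probit stick-breaking process

## 1 Introduction

In nonparametric regression a response $y$ is related to covariates $\mathbf x\in\mathcal X$ by

$$y=\eta(\mathbf x)+\epsilon. \tag{1}$$

We take $\epsilon$ to be symmetric about zero, so that $\eta$ is the conditional median, and the conditional mean when that exists. A robust Bayesian analysis lets the spread, tails and modes of $\epsilon$ change with $\mathbf x$. The residual densities then form a much larger parameter than $\eta$, and we ask whether inference on $\eta$ must pay for this.

For GP priors on $\eta$, Choi and Schervish (2007) proved consistency with normal residuals, and Choi (2009) treated other parametric families. With normal residuals and a randomly rescaled GP, van der Vaart and van Zanten (2009) obtained the minimax rate, up to a logarithm, at every Hölder smoothness.

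Theory for nonparametric residual priors mostly concerns a parametric mean. Amewou-Atisso et al. (2003) and Tokdar (2006) proved consistency with identically distributed symmetric residuals, and Chae et al. (2019) obtained rates for sparse linear models. Pelenis (2014) proved consistency with predictor-dependent residuals. Rates in density regression (Norets and Pati 2017) depend on the smoothness of the entire conditional density.

The closest work is that of Pati and Dunson (2014), who combine a GP for $\eta$ with probit stick-breaking (PSB) mixtures for the residuals. Their Theorem 1 asserts consistency, without a rate, for one common residual density that is positive, bounded, has four moments and satisfies further integrability conditions. They pose consistency under their predictor-dependent priors as an open problem.

Good rates for $\eta$ are known to be attainable if the residual law is not modeled. Kleijn and van der Vaart (2006) use a fixed normal or Laplace working likelihood. The M-estimators of Chichignoud and Lederer (2014) allow heterogeneous symmetric noise without the tail and regularity conditions used below. The difficulty with a flexible residual prior is that the posterior can use it to make up for a wrong $\eta$. The usual arguments exclude this by learning the residual densities, and so inherit the rate at which these can be learned.

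Our main result, Theorem 1, removes this dependence for an enlargement of the PSB priors. To our knowledge, it is the first posterior rate for $\eta$ under a nonparametric predictor-dependent residual prior that assumes nothing about how the residual law varies. Theorem 2 solves the open problem for the unmodified priors, and shows that the enlarged prior still learns the residual law when it varies continuously.

The idea is as follows. Given a candidate with the wrong center, skew its residual density toward the data. This multiplies the likelihood by an exponentially large factor that does not depend on the density. Then symmetrize about a good center. This costs little, because the signs of the data about that center are nearly fair. Our prior is closed under the combined operation. The two ingredients are known. Multiplying a symmetric density by one plus an odd function is the construction of Azzalini (1985), used for testing symmetry by Ramdas et al. (2020). Conditioning on absolute values is classical (Efron 1969), and Larsson et al. (2024) study the likelihood ratio of a law to its symmetrization.

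Section 2 defines the priors, Sect. 3 states the results, and Sect. 4 discusses them. The Appendix contains the proofs.

## 2 Nonparametric regression modeling

### 2.1 Data structure and model

Let $\mathbf x_1,\mathbf x_2,\ldots$ be arbitrary fixed points of $\mathcal X=[0,1]^p$, and let $\mathbf Y=(y_1,\ldots,y_n)$. The likelihood is $\prod_i f_{\mathbf x_i}\{y_i-\eta(\mathbf x_i)\}$. Under the prior $\Pi$, the function $\eta$ and the family $f=\{f_{\mathbf x}\}$ are independent.

The data are generated as $y_i=\eta_0(\mathbf x_i)+\epsilon_i$, where the $\epsilon_i$ are independent with symmetric densities $f_{0i}$. Expectation under this law is written $\mathsf E_0$. In expressions such as $\mathbf Y-\eta$, a function stands for its vector of values at the design points. We use the distances

$$d_n(\eta,\eta_0)=\Big[\frac1n\sum_{i=1}^n\min\{|\eta-\eta_0|^2(\mathbf x_i),1\}\Big]^{1/2},\qquad \|\eta-\eta_0\|_{1,n}=\frac1n\sum_{i=1}^n|\eta-\eta_0|(\mathbf x_i).$$

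### 2.2 Prior on the mean regression function

Let $W^a$ be the centered GP with covariance $\exp(-a^2\|\mathbf x-\mathbf x'\|^2)$. Its reproducing kernel Hilbert space is $\mathbb H^a$, with norm $\|\cdot\|_a$ and unit ball $\mathbb H_1^a$.

**Assumption 1** The prior $\Pi_\eta$ is the law of $W^A$, where $A$ is independent of the process and has a density $g$ such that, for all large $a$,

$$C_1a^{D_0}\exp(-D_1a^p\log^qa)\le g(a)\le C_2a^{D_0}\exp(-D_2a^p\log^qa).$$

Here $C_1,C_2,D_1,D_2>0$, $D_0\ge0$ and $q>p+1$.

This is condition (3.4) of van der Vaart and van Zanten (2009). Pati and Dunson (2014) use it in their proof with $q\ge p+2$. When convenient we regard $A$ as part of $\eta$.

### 2.3 Priors for residual distribution

*P2. PSB mixtures:* The nonparametric priors of Pati and Dunson (2014) have the form

$$f_{\mathbf x}(z)=\sum_{l=1}^\infty\frac{\pi_l(\mathbf x)}2\{\mathrm N(z;\mu_l,\tau_l^{-1})+\mathrm N(z;-\mu_l,\tau_l^{-1})\},\qquad \pi_l=\Phi(\xi_l)\prod_{l'<l}\{1-\Phi(\xi_{l'})\}.$$

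The precisions are i.i.d. $\mathrm{Ga}(\alpha_\tau,\beta_\tau)$ with fixed parameters, and the sequences $(\tau_l)$, $(\mu_l)$, $(\xi_l)$ are independent. We keep their labels.

- In P2a and P2b the $\xi_l$ are i.i.d. centered GPs with covariance $\tau_\alpha^{-1}\exp(-\kappa_\alpha\|\mathbf x-\mathbf x'\|^2)$, given $(\tau_\alpha,\kappa_\alpha)$. This pair may have any prior on $(0,\infty)^2$.
- In the homoscedastic priors P2c and P2d the $\xi_l$ are i.i.d. normal constants.
- The $\mu_l$ are zero in P2a and P2c, and i.i.d. normal in P2b and P2d.

*P3. PSB mixtures with random steps:* Let $\psi=\tanh$. For $u\in\mathbb R$ and $0\le\lambda\le1/2$, define

$$T_{u,\lambda}f(z)=\frac12\sum_{s=\pm1}f(z-su)\{1-\lambda\psi(su)\psi(z-su)\}. \tag{2}$$

This is the density of $Z+Su$, where $Z\sim f$ and $P(S=s\mid Z)=\{1-\lambda\psi(su)\psi(Z)\}/2$. Thus the residual takes a step of length $|u|$, with a bias toward the origin. Symmetry is preserved.

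Draw $f^{(0)}$ from any one of P2a–d, fix $\theta\in(0,1)$, and put

$$f^{(j)}_{\mathbf x}=T_{b_j(\mathbf x),\lambda_j}f^{(j-1)}_{\mathbf x},\qquad f=f^{(J)},\qquad P(J=j)=(1-\theta)\theta^j,\quad j\ge0.$$

Here $\lambda_j\sim U(0,1/2)$. Each $b_j$ has the law $\Pi_b$ of $\sigma W^{A'}$, where $\sigma^{-2}$ and $(A')^p$ are gamma variables. All ingredients are independent.

The prior P3 does not depend on $n$. It is within total variation distance $\theta$ of the prior it is built on, and $\theta$ may be arbitrarily small.

## 3 Consistency properties and rates

Write $H^2(f,f')=\int(\sqrt f-\sqrt{f'})^2$.

**Assumption 2** There are $K<\infty$ and a nondecreasing function $\omega$ with $\omega(0+)=0$ such that, for all $i$ and $t$,

$$\mathsf E_0\log(1+|\epsilon_i|)\le K,\qquad H^2\{f_{0i},f_{0i}(\cdot-t)\}\le\omega(|t|).$$

*Remark 1* If every $f_{0i}$ has Fisher information for location at most $4K$, one can take $\omega(t)=Kt^2$. No relation between different $f_{0i}$ is assumed. For example, the residuals may switch in any pattern among Cauchy, Laplace and smooth compactly supported multimodal laws.

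For $u\in\mathbb R^n$ and a function $F$ on $\mathbb R^n$, let $T_{u,\lambda}F$ be obtained by applying (2) in each coordinate, with step $u_i$ in coordinate $i$. Put

$$w=\tfrac12\operatorname{sech}^2(e^{2K}),\qquad c_1=w^2/32,\qquad \rho(h)=\omega(2\|h-\eta_0\|_\infty)+\|h-\eta_0\|_\infty^2 .$$

The first lemma compares a likelihood centered at $h+u$ with the likelihood centered at $h$ after one more step. Its bound does not depend on $F$.

**Lemma 1** *Let Assumption 2 hold, and let $F:\mathbb R^n\to(0,\infty)$ be measurable and even in each coordinate. For all $h,u\in C(\mathcal X)$ and $\lambda\in[w/8,w/4]$,*

$$\mathsf E_0\Big\{\frac{F(\mathbf Y-h-u)}{T_{u,\lambda}F(\mathbf Y-h)}\Big\}^{1/3}\le\exp\Big[\frac n3\{\rho(h)-c_1d_n^2(h+u,\eta_0)\}\Big].$$

The second lemma shows that the extra step has enough prior mass. Let $\zeta=n^{-8}$ and $\mathcal B(h)=\{h':\|h'-h\|_\infty\le\zeta\}$.

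**Lemma 2** *Let Assumption 1 hold, and suppose $n^{c'}\le a_n\le n^{1/p}$ for some $c'>0$. Put $k_n=a_n^p\log^qn$, take $h_n\in\mathbb H^{a_n}$ with $\|h_n\|_{a_n}^2\le k_n$, and define $Q(\eta)=\Pi_b\{\mathcal B(\eta-h_n)\}$. There are a constant $C$ and sets $\mathcal G_n$ such that, for large $n$,*

$$\Pi_\eta\{\mathcal B(h_n)\}\ge e^{-Ck_n},\qquad \Pi_\eta(\mathcal G_n^c)\le2e^{-n^5},\qquad \int_{\mathcal G_n}Q^{-8}\,\mathrm d\Pi_\eta\le e^{k_n}.$$

**Theorem 1** *Let Assumptions 1 and 2 hold, and let $f$ have the prior P3.*

*(a) If $\eta_0$ is continuous, then $\Pi\{d_n(\eta,\eta_0)>\Delta\mid\mathbf Y\}\to0$ a.s. for every $\Delta>0$.*

*(b) Suppose $\eta_0\in C^\alpha(\mathcal X)$ for some $\alpha>0$, and $\omega(t)=Kt^2$. Put*

$$r_n=(\log^qn/n)^{\alpha/(2\alpha+p)}.$$

*There are $M$ and $n_0$, depending only on the prior, $\eta_0$ and $K$, such that for $n\ge n_0$, with probability at least $1-(K+1)n^{-2}$,*

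$$\Pi\{d_n(\eta,\eta_0)>Mr_n\mid\mathbf Y\}\le e^{-nr_n^2},$$

$$\Pi\{\|\eta-\eta_0\|_{1,n}>Mr_n(1+\sqrt n\,r_n^2)\mid\mathbf Y\}\le e^{-nr_n^2}.$$

The rate $r_n$, including its logarithm, is the one that Theorem 3.1 of van der Vaart and van Zanten (2009) gives for this GP prior when the residuals are known to be normal. For regular designs its power of $n$ is minimax even in that case (Stone 1982). The untruncated distance has the same rate when $\alpha>p/2$, and tends to zero when $\alpha>p/4$.

*Remark 2* Adding independent $\mathrm N(0,1)$ variables to the responses makes the Hellinger condition hold with $\omega(t)=t^2/4$. After this randomization, part (b) covers all independent symmetric residuals with a bounded logarithmic moment, including discrete ones.

We turn to the unmodified priors and to the residual densities themselves.

**Assumption 3** We have $f_{0i}=f_{0,\mathbf x_i}$, where $\mathbf x\mapsto f_{0,\mathbf x}$ is an $L_1$-continuous family of symmetric densities and, for some $\gamma>1$,

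$$\sup_{\mathbf x}\int\{z^2+\log_+f_{0,\mathbf x}(z)\}^\gamma f_{0,\mathbf x}(z)\,\mathrm dz<\infty.$$

The residual prior is one of P2a–d, or P3 built on it. For P2c and P2d, $f_{0,\mathbf x}$ does not depend on $\mathbf x$. For P2a and P2c, each $f_{0,\mathbf x}$ is a scale mixture of centered normals.

**Lemma 3** *Let Assumptions 1 and 3 hold, let $\eta_0$ be continuous, and put*

$$\ell_{\mathbf x}(z)=\log_+\frac{f_{0,\mathbf x}(z)}{f_{\mathbf x}\{z-\eta(\mathbf x)+\eta_0(\mathbf x)\}}.$$

*For every $\Delta>0$, there is positive prior probability that both $\sup_{\mathbf x}\int\ell_{\mathbf x}f_{0,\mathbf x}\le\Delta$ and $\sup_{\mathbf x}\int\ell_{\mathbf x}^\gamma f_{0,\mathbf x}<\infty$.*

**Theorem 2** *Let Assumptions 1 and 3 hold, and let $\eta_0$ be continuous. Let $\varphi:\mathcal X\times\mathbb R\to[-1,1]$ be 1-Lipschitz in its second argument, and put*

$$S_n(f)=\frac1n\sum_{i=1}^n\int\varphi(\mathbf x_i,z)\{f_{\mathbf x_i}(z)-f_{0i}(z)\}\,\mathrm dz.$$

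*Then $\Pi\{d_n(\eta,\eta_0)\le\Delta,\ |S_n(f)|\le\Delta\mid\mathbf Y\}\to1$ a.s. for every $\Delta>0$.*

For P2a and P2b this answers the question of Pati and Dunson (2014), with no tail condition on the hyperprior of the weights. For P2d it gives their theorem under weaker conditions, but with $d_n$ in place of $\|\cdot\|_{1,n}$. The next result shows that this replacement is needed, and that a homoscedastic prior is not enough.

**Proposition 1** *Let $p=1$ and let Assumption 1 hold.*

*(a) Let $\eta_0(x)=x^{1/25}$ and $\epsilon_i\sim\mathrm N(0,1)$. There is a design such that, under any of P2a–d and P3,*

$$\Pi(\|\eta-\eta_0\|_{1,n}>n^{0.1}/9\mid\mathbf Y)\to1$$

*in probability along a subsequence.*

*(b) Let $\eta_0=0$. There are a design and an $L_1$-continuous family of symmetric residual densities, with bounded support and bounded Fisher information, such that under P2d, $\Pi\{d_n(\eta,\eta_0)<1/2\mid\mathbf Y\}\to0$ a.s.*

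*Remark 3* The example in (a) satisfies the hypotheses of Theorem 1 of Pati and Dunson (2014), so its $L_1$ conclusion does not hold as stated. The proof of their Proposition 1 bounds a probability by $1/2-C|\eta^j(\mathbf x_i)-\eta_0(\mathbf x_i)|$, which is possible only for bounded differences.

## 4 Discussion

Theorem 1 replaces the usual prior mass and entropy conditions on the residual densities by a closure property of their prior. The rate for $\eta$ is then unaffected by how these densities vary, even when they cannot be estimated.

The rate is proved only for the enlarged prior P3. For P2a and P2b we prove consistency, and we do not know whether P2b attains $r_n$ under the conditions of Theorem 1. The argument relies on symmetry and does not cover residuals that merely have median zero. We have not studied posterior computation under P3.

## Appendix: proofs of main results

Positive constants $c,C$ may change from line to line and do not depend on $n$, which is taken to be large. Let $\mathbb B_1$ be the unit ball of $C(\mathcal X)$. We use the following facts.

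**(G1)** If $0<a\le a'$, then $\|h\|_{a'}^2\le(a'/a)^p\|h\|_a^2$. This holds because the spectral density of $W^a$ is at most $(a'/a)^p$ times that of $W^{a'}$.

**(G2)** For $h\in\mathbb H^a$, $P(\|W^a-h\|_\infty\le t)\ge e^{-\|h\|_a^2/2}P(\|W^a\|_\infty\le t)$. For $a\ge1$ and $t$ below a fixed constant, the last probability is at least $\exp\{-Ca^p\log^{p+1}(a/t)\}$.

**(G3)** If $P(\|W^a\|_\infty\le t)\ge e^{-v}$ and $R\ge\sqrt{2v}$, then $P(W^a\notin R\mathbb H_1^a+t\mathbb B_1)\le\exp\{-(R-\sqrt{2v})^2/2\}$.

**(G4)** If $\eta_0\in C^\alpha(\mathcal X)$ and $a$ is large, some $h\in\mathbb H^a$ has $\|h-\eta_0\|_\infty\le Ca^{-\alpha}$ and $\|h\|_a^2\le Ca^p$.

**(G5)** Each $\mathbb H^a$ is dense in $C(\mathcal X)$, so $W^a$ has full support.

For the first part of (G2), and for Borell's inequality, which gives (G3), see van der Vaart and van Zanten (2008, Sect. 5). The second part of (G2) and (G4) are Lemmas 4.6 and 4.3 of van der Vaart and van Zanten (2009). For the density statement in (G5), see Steinwart (2001).

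*Proof of Lemma 1* Put $Z=\mathbf Y-h$, $\delta=h+u-\eta_0$, and

$$G(z)=F(z-u)\prod_i\{1-\lambda\psi(u_i)\psi(z_i-u_i)\},\qquad \Lambda=\prod_i\{1+\lambda\psi(u_i)\psi(\delta_i-\epsilon_i)\}.$$

Then $G(Z)=F(\mathbf Y-h-u)\Lambda$. Since $F$ is even in each coordinate and $\psi$ is odd,

$$\bar G(z):=2^{-n}\sum_{s\in\{\pm1\}^n}G(s_1z_1,\ldots,s_nz_n)=T_{u,\lambda}F(z).$$

The ratio in the lemma is therefore $\{G(Z)/\bar G(Z)\}\Lambda^{-1}$. We bound the two factors in turn.

Let $\tilde f_i$ be the density of $Z_i$. Given $|Z|=(|Z_1|,\ldots,|Z_n|)$, the signs of the $Z_i$ are independent, with means

$$e_i=\frac{\tilde f_i(|Z_i|)-\tilde f_i(-|Z_i|)}{\tilde f_i(|Z_i|)+\tilde f_i(-|Z_i|)}.$$

Their joint law has density $\prod_i(1+s_ie_i)$ with respect to uniform signs, under which $G/\bar G$ has mean one. By the Cauchy–Schwarz inequality,

$$\mathsf E_0\big[\{G(Z)/\bar G(Z)\}^{1/2}\,\big|\,|Z|\big]\le\prod_i(1+e_i^2)^{1/2}.$$

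By symmetry of $f_{0i}$, the densities $\tilde f_i$ and $\tilde f_i(-\,\cdot)$ differ by a translation of length $2|h-\eta_0|(\mathbf x_i)$. Hence

$$\mathsf E_0e_i^2=\int_0^\infty\frac{\{\tilde f_i(r)-\tilde f_i(-r)\}^2}{\tilde f_i(r)+\tilde f_i(-r)}\,\mathrm dr\le H^2\{\tilde f_i,\tilde f_i(-\,\cdot)\}\le\omega(2\|h-\eta_0\|_\infty).$$

Independence and Jensen's inequality give

$$\mathsf E_0\{G(Z)/\bar G(Z)\}^{1/2}\le\exp\{n\,\omega(2\|h-\eta_0\|_\infty)/2\}. \tag{3}$$

Next, symmetry and the addition formula for $\tanh$ give

$$\mathsf E_0\psi(\delta_i-\epsilon_i)=\mathsf E_0\frac{\sinh2\delta_i}{\cosh2\delta_i+\cosh2\epsilon_i}=w_i\psi(\delta_i),\qquad w_i=\mathsf E_0\frac{\cosh2\delta_i+1}{\cosh2\delta_i+\cosh2\epsilon_i}.$$

Here $1\ge w_i\ge\mathsf E_0\operatorname{sech}^2\epsilon_i\ge w$, because $|\epsilon_i|\le e^{2K}$ with probability at least $1/2$. For $|v|\le1/2$ we have $(1+v)^{-1}\le1-v+2v^2$. So the $i$th factor of $\Lambda^{-1}$ has mean at most

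$$\begin{aligned}&1-\lambda w_i\psi(u_i)\psi(\delta_i)+2\lambda^2\psi(u_i)^2\\&\quad=1+\frac{\lambda w_i}2\{\psi(u_i)-\psi(\delta_i)\}^2-\frac{\lambda w_i}2\psi(\delta_i)^2+\lambda\Big(2\lambda-\frac{w_i}2\Big)\psi(u_i)^2.\end{aligned}$$

The last term is nonpositive. Also $\psi$ is 1-Lipschitz and $\psi(t)^2\ge\min(t^2,1)/2$. Therefore

$$\mathsf E_0\Lambda^{-1}\le\exp\{n\|h-\eta_0\|_\infty^2-c_1nd_n^2(h+u,\eta_0)\}. \tag{4}$$

Hölder's inequality with exponents $3/2$ and $3$ combines (3) and (4) into the claim. Note that (4) does not use the condition on $\omega$. □

*Proof of Lemma 2* The event $A\in[a_n,2a_n]$ has probability at least $e^{-Ck_n}$. The first claim then follows from (G1) and (G2).

Define

$$\mathcal G_n=\{A\le n^{5/p},\ \eta\in n^3\mathbb H_1^A+(\zeta/4)\mathbb B_1\}.$$

By Assumption 1, $P(A>n^{5/p})\le e^{-n^5}$. For $1\le a\le n^{5/p}$, (G2) allows $t=\zeta/4$ and $v=Cn^5\log^{p+1}n$ in (G3). The same holds for $a<1$, since $\|W^a\|_\infty$ is then stochastically smaller than $\|W^1\|_\infty$. Taking $R=n^3$ proves the second claim.

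Let $\eta\in\mathcal G_n$ and $\bar a=\max(A,a_n)$. We show that some $h$ satisfies

$$\|\eta-h\|_\infty\le\zeta/2,\qquad \|h\|_{\bar a}\le n^C.$$

Take $h'\in n^3\mathbb H_1^A$ within $\zeta/4$ of $\eta$. If $A\ge n^{-12}$, then $h=h'$ works by (G1). Otherwise the reproducing property gives $|h'(0)|\le n^3$ and $|h'(\mathbf x)-h'(0)|\le\sqrt{2p}\,n^{-9}$. The function $h(\mathbf x)=h'(0)\exp(-n^{-24}\|\mathbf x\|^2)$ is then within $\zeta/4$ of $h'$. Its norm in $\mathbb H^{n^{-12}}$ is $|h'(0)|$, and (G1) again applies.

By (G1), $\|h-h_n\|_{\bar a}\le R$, where $R$ is now a fixed power of $n$. Under $\Pi_b$, the event $\{\sigma\in[R,2R],\ A'\in[\bar a,2\bar a]\}$ has probability at least $n^{-C}e^{-C\bar a^p}$. On it, $\|(h-h_n)/\sigma\|_{A'}^2\le2^p$. Applying (G2) with $t=\zeta/(4R)$ gives

$$-\log Q(\eta)\le C\bar a^p\log^{p+1}n.$$

Consequently

$$\int_{\mathcal G_n}Q^{-8}\,\mathrm d\Pi_\eta\le e^{Ca_n^p\log^{p+1}n}+\int_{a_n}^\infty e^{Ca^p\log^{p+1}n}g(a)\,\mathrm da.$$

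Since $q>p+1$, the first term is $e^{o(k_n)}$. The integral tends to zero, because $\log a\ge c'\log n$ on its range. □

For Theorem 1 we need bounds on the prior predictive density of the residual vector after $j$ steps,

$$m_j(z)=\mathsf E\prod_{i=1}^nf^{(j)}_{\mathbf x_i}(z_i),$$

where $\mathsf E$ is prior expectation. Each $m_j$ is a positive probability density that is even in each coordinate. Linearity and independence give

$$m_{j+1}=\mathsf E\,T_{b,\lambda}m_j,\qquad b\sim\Pi_b,\quad\lambda\sim U(0,1/2). \tag{5}$$

**Lemma 4** *There are $c_0,C>0$ such that, for all $n$, $j$ and $z$:*

1. *$m_j(z')\ge c_0m_j(z)$ whenever $\|z-z'\|_\infty\le n^{-2}/(j+1)$;*
2. *$m_j(z)\le c_0^{-1}\{n^2(j+1)\}^n$;*
3. *$m_0(z)\ge e^{-Cn}(1+\|z\|_2)^{-Cn}$.*

*Proof* In $m_0$, condition on the locations and on each observation's component label and sign $s_i$. Integrate out the precisions. Up to a factor free of $z$, the result is

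$$\prod_{l:\,n_l>0}V_l(z)^{-(2\alpha_\tau+n_l)},\qquad V_l(z)=\Big\{2\beta_\tau+\sum_{i\text{ with label }l}(z_i-s_i\mu_l)^2\Big\}^{1/2},$$

where $n_l$ counts the observations with label $l$. Each $V_l$ is 1-Lipschitz and at least $\sqrt{2\beta_\tau}$. This proves the case $j=0$ of

$$m_j(z')\ge m_j(z)\Big(1+\frac{\|z-z'\|_2}{\sqrt{2\beta_\tau}}\Big)^{-(2\alpha_\tau+1)n}e^{-j\|z-z'\|_1}. \tag{6}$$

The logarithm of the factor in braces in (2) is 1-Lipschitz in $z$. So (6) follows for all $j$ by induction from (5), and it implies claim 1. Integrating claim 1 over $z'$ gives claim 2.

The labels are independent of the atoms, so Jensen's inequality gives $\log m_0(0)\ge n\,\mathsf E\log\mathrm N(0;\mu_1,\tau_1^{-1})\ge-Cn$. With (6), this proves claim 3. □

*Proof of Theorem 1* Take $a_n$ and $h_n$ as in Lemma 2. Define

$$m=\sum_{j\ge0}(1-\theta)\theta^jm_j,\qquad F=\sum_{j<n^5}(1-\theta)\theta^jm_j,\qquad I_n=\int m(\mathbf Y-\eta)\,\mathrm d\Pi_\eta(\eta).$$

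The posterior of $\eta$ has density $m(\mathbf Y-\eta)/I_n$ with respect to $\Pi_\eta$.

*Step 1. Remote parts of the prior.* By claim 2 of Lemma 4 and the bound $\sup_j\theta^{j/2}(j+1)^n\le(Cn)^n$,

$$m\le(Cn^3)^n,\qquad m-F\le(Cn^3)^n\theta^{n^5/2}.$$

With probability at least $1-Kn^{-2}$ we have $\max_i\log(1+|\epsilon_i|)\le n^3$. Also $\max_i|\eta(\mathbf x_i)|\le n$ with prior probability at least $1/2$. Claim 3 then gives $I_n\ge e^{-Cn^4}$. By Lemma 2, for every measurable $\mathcal A$,

$$\Pi(\eta\in\mathcal A\mid\mathbf Y)\le e^{-cn^5}+\int_{\mathcal A\cap\mathcal G_n}\frac{F(\mathbf Y-\eta)}{I_n}\,\mathrm d\Pi_\eta(\eta). \tag{7}$$

*Step 2. The denominator.* Let $\nu$ be the law of $(b,\lambda)$ restricted to $\lambda\in[w/8,w/4]$. Its total mass is $w/4$. In $I_n$, keep only $\eta\in\mathcal B(h_n)$ and the terms $1\le j\le n^5$. Claim 1 of Lemma 4 and (5) give

$$I_n\ge c_0\theta\,\Pi_\eta\{\mathcal B(h_n)\}\,V\ge e^{-Ck_n}V,\qquad V=\int T_{b,\lambda}F(\mathbf Y-h_n)\,\mathrm d\nu. \tag{8}$$

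*Step 3. A bound for all $\eta$ at once.* Put $L(\eta)=F(\mathbf Y-\eta)\exp\{c_1nd_n^2(\eta,\eta_0)\}$ and

$$U=\int\Big\{\frac{L(h_n+b)}{T_{b,\lambda}F(\mathbf Y-h_n)}\Big\}^{1/3}\mathrm d\nu.$$

By Lemma 1 and Fubini's theorem, $\mathsf E_0U\le e^{n\rho(h_n)/3}$. So $U\le e^{k_n+n\rho(h_n)/3}$ with probability at least $1-e^{-k_n}$.

If $b\in\mathcal B(\eta-h_n)$, then $L(h_n+b)\ge c_0e^{-2n\zeta}L(\eta)$. With Hölder's inequality, this gives for every $\eta$

$$c\,Q(\eta)L(\eta)^{1/4}\le\int L(h_n+b)^{1/4}\,\mathrm d\nu\le U^{3/4}V^{1/4}.$$

Raising to the fourth power and using (8),

$$\frac{F(\mathbf Y-\eta)}{I_n}\le Q(\eta)^{-4}\exp\{Ck_n+n\rho(h_n)-c_1nd_n^2(\eta,\eta_0)\}.$$

Insert this in (7), and apply the Cauchy–Schwarz inequality and Lemma 2. With probability at least $1-(K+1)n^{-2}$, for all measurable $\mathcal A$,

$$\Pi(\eta\in\mathcal A\mid\mathbf Y)\le e^{-cn^5}+\Pi_\eta(\mathcal A)^{1/2}\exp\Big\{Ck_n+n\rho(h_n)-c_1n\inf_{\eta\in\mathcal A}d_n^2(\eta,\eta_0)\Big\}. \tag{9}$$

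The constants do not depend on the design, and depend on the $f_{0i}$ only through $K$.

*Step 4. Choice of $h_n$.* For (a), take $a_n=n^{1/(2p)}$, so that $k_n=o(n)$. Smooth functions are dense in $C(\mathcal X)$, and $k_n/a_n^p\to\infty$. By (G4) we can therefore choose $h_n$ with $\|h_n\|_{a_n}^2\le k_n$ and $\|h_n-\eta_0\|_\infty\to0$. Then $\rho(h_n)\to0$, and (a) follows from (9) and the Borel–Cantelli lemma.

For (b), take $a_n=(n/\log^qn)^{1/(2\alpha+p)}$ and $h_n$ from (G4). Then $k_n=nr_n^2$ and $\rho(h_n)\le Cr_n^2$. Apply (9) to the sets

$$\{d_n(\eta,\eta_0)>Mr_n\},\qquad\{\max_i|\eta(\mathbf x_i)|>M\sqrt n\,r_n\}.$$

The second has prior probability at most $2ne^{-M^2k_n/2}$. For large $M$, each set thus has posterior probability at most $e^{-k_n}/2$. Finally,

$$\|\eta-\eta_0\|_{1,n}\le d_n(\eta,\eta_0)+d_n^2(\eta,\eta_0)\max_i|\eta-\eta_0|(\mathbf x_i),$$

and enlarging $M$ completes the proof. □

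*Proof of Lemma 3* Since P3 dominates $1-\theta$ times the prior it is built on, it suffices to treat P2a–d. Put $\delta=\eta-\eta_0$. Write $f_{\mathbf x}=\pi_1(\mathbf x)f^*+\{1-\pi_1(\mathbf x)\}f'_{\mathbf x}$, where $f^*$ is the first symmetrized component and $f'$ is the stick-breaking mixture of the others. We first show that, for every $t>0$, the event

$$\|\delta\|_\infty\le1,\qquad \sup_{\mathbf x}\|f'_{\mathbf x}\{\cdot-\delta(\mathbf x)\}-f_{0,\mathbf x}\|_1\le t \tag{10}$$

has positive probability given the hyperparameters of the weights.

Each $f_{0,\mathbf x}$ is an $L_1$ limit of finite mixtures of the permitted kernels. Compactness of $\mathcal X$ and a partition of unity then give finitely many atoms, indexed by $2\le l\le N$, and continuous weights $v_l(\mathbf x)$, whose mixture is uniformly within $t/4$ of $f_{0,\mathbf x}$. We may arrange that $v_l>0$ and $1-t/4\le\sum_lv_l<1$. For P2c and P2d the weights are constant. These weights are produced by the continuous functions

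$$\xi_l=\Phi^{-1}\Big\{v_l\Big/\Big(1-\sum_{2\le l'<l}v_{l'}\Big)\Big\}.$$

On a neighborhood of these functions and atoms, $\sup_{\mathbf x}\|f'_{\mathbf x}-f_{0,\mathbf x}\|_1\le3t/4$, whatever the later components are. Translation is uniformly continuous on the $L_1$-compact family $\{f_{0,\mathbf x}\}$, so (10) holds if also $\|\delta\|_\infty$ is small. By (G5), these conditions have positive probability.

Fix $0<v\le1/4$. With positive probability, (10) holds together with $v\le\pi_1\le2v$, $|\mu_1|\le1$ and $1/2\le\tau_1\le1$. The first component alone then gives

$$\ell_{\mathbf x}(z)\le z^2+\log_+f_{0,\mathbf x}(z)+\log(1/v)+6.$$

Hence $(\int\ell_{\mathbf x}^\gamma f_{0,\mathbf x})^{1/\gamma}\le C_v$, a constant free of $t$ and $\mathbf x$. Where $f'_{\mathbf x}\{z-\delta(\mathbf x)\}\ge(1-v)f_{0,\mathbf x}(z)$, we have $\ell_{\mathbf x}\le6v$. By (10), the remaining set has $f_{0,\mathbf x}$-probability at most $t/v$. Hölder's inequality gives

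$$\int\ell_{\mathbf x}f_{0,\mathbf x}\le6v+C_v(t/v)^{1-1/\gamma}.$$

Choose first $v$ and then $t$ small. □

*Proof of Theorem 2* Let $R_n(\eta,f)=\prod_if_{\mathbf x_i}\{y_i-\eta(\mathbf x_i)\}/f_{0i}(\epsilon_i)$. The strong law holds for independent variables with bounded $\gamma$th moments. So each $(\eta,f)$ in the event of Lemma 3 satisfies $\liminf n^{-1}\log R_n\ge-\Delta$ a.s. As in Schwartz (1965), Fubini's theorem and Fatou's lemma give

$$e^{nt}\int R_n\,\mathrm d\Pi\to\infty\quad\text{a.s. for every }t>0. \tag{11}$$

It remains to show that the integral of $R_n$ over the complement of the event in the theorem is a.s. exponentially small.

Apply Lemma 2 with $h_n=0$ and $a_n=n^{1/(2p)}$. The integral over $\mathcal G_n^c$ has mean at most $2e^{-n^5}$. Assumption 3 bounds the logarithmic moments, so (4) applies with $h=\eta_0$ and $\lambda=w/4$ to

$$\Lambda(\eta)=\prod_i\big[1+\lambda\psi\{(\eta-\eta_0)(\mathbf x_i)\}\,\psi\{\eta(\mathbf x_i)-y_i\}\big].$$

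By Markov's inequality and the Borel–Cantelli lemma, a.s. for large $n$,

$$\int\Lambda(b)^{-1}e^{c_1nd_n^2(b,\eta_0)}\,\mathrm d\Pi_b(b)\le n^2.$$

Both $\log\Lambda$ and $nd_n^2(\cdot,\eta_0)$ are $2n$-Lipschitz in the uniform norm. Restricting the integral to $\mathcal B(\eta)$ thus gives $\Lambda(\eta)^{-1}\le Cn^2Q(\eta)^{-1}e^{-c_1nd_n^2(\eta,\eta_0)}$ for all $\eta$. Therefore

$$\int_{\mathcal G_n\cap\{d_n>\Delta/4\}}R_n\,\mathrm d\Pi\le Cn^2e^{-c_1n\Delta^2/16}\int_{\mathcal G_n}R_n\Lambda Q^{-1}\,\mathrm d\Pi.$$

Every $f_{\mathbf x}$ is symmetric and $\psi$ is odd, so $\mathsf E_0(R_n\Lambda)\le1$. The last integral has mean at most $e^{k_n}=e^{o(n)}$, and the left side is a.s. exponentially small.

On $\{d_n\le\Delta/4,\ |S_n(f)|>\Delta\}$ we use a test of the kind in Amewou-Atisso et al. (2003) and Pati and Dunson (2014, Proposition 2). The statistic

$$\frac1n\sum_i\Big[\varphi\{\mathbf x_i,y_i-\eta_0(\mathbf x_i)\}-\int\varphi(\mathbf x_i,z)f_{0i}(z)\,\mathrm dz\Big]$$

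has mean zero under the truth. Under $(\eta,f)$ its mean is within $2d_n\le\Delta/2$ of $S_n(f)$. Reject when its modulus exceeds $\Delta/4$. By Hoeffding's inequality, both error probabilities are at most $2e^{-n\Delta^2/32}$. So the test a.s. eventually accepts, and the integral of $R_n$ over this set is a.s. exponentially small. □

*Proof of Proposition 1* (a) Choose sample sizes $N_k\to\infty$ with $N_{k-1}\le N_k^{0.8}$. For $n=N_k$, put

$$x'=n^{-1.25},\qquad x''=n^{-0.9},\qquad v=\eta_0(x')=n^{-0.05}.$$

Of the design points with $N_{k-1}<i\le n$, place $\lceil n^{0.8}\rceil$ at $x''$. Divide the rest as evenly as possible between $0$ and $x'$. We show that fitting the steep rise from $0$ to $x'$ forces an overshoot at $x''$.

We first bound $\int R_n\,\mathrm d\Pi$ from below. Given $A\in[n^{0.8},2n^{0.8}]$, let $h(x)=n^{1.2}xe^{-A^2x^2}$. This is a multiple of the derivative of the covariance kernel at zero, and $\|h\|_A^2=n^{2.4}/(2A^2)\le n^{0.8}$. Also $\|h\|_\infty\le n^{0.4}$, $h(0)=0$ and $|h(x')-v|\le n^{-0.9}$. By Assumption 1 and (G2), the prior probability that $A$ is in this range and $\|\eta-h\|_\infty\le1/n$ is at least $\exp(-Cn^{0.8}\log^qn)$.

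With prior probability at least $e^{-C\log^2n}$, there are no steps and

$$\xi_1(0),\xi_1(x')\ge\log n,\qquad \|\xi_1\|_\infty\le3\log n,\qquad\|\xi_2\|_\infty\le1,$$

$$|\mu_1|\le1/n,\qquad|\tau_1-1|\le1/n,\qquad|\mu_2|\le1,\qquad1/n\le\tau_2\le2/n.$$

For P2a and P2b, this follows by restricting $(\tau_\alpha,\kappa_\alpha)$ to a compact set and applying the first part of (G2) with center $2(\log n)e^{-\kappa_\alpha x^2}$.

Suppose $\max_i|\epsilon_i|\le\log n$, an event whose probability tends to one. Through the first component, each observation at $0$ or $x'$ contributes at least $-Cn^{-0.9}\log^2n$ to $\log R_n$. Through the second, each of the other $O(n^{0.8})$ observations contributes at least $-C\log^2n$. Hence

$$\int R_n\,\mathrm d\Pi\ge\exp(-n^{0.81}). \tag{12}$$

If $\eta(0)>v/4$, an observation at $0$ exceeds $v/4$ with probability at least $1/2$ under any symmetric $f$. The true probability is at most $1/2-cv$. This sign test, and its analogues for the other side and for $x'$, have error probabilities at most $e^{-cnv^2}=e^{-cn^{0.9}}$. By (12), the posterior concentrates on

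$$|\eta(0)|\le v/4,\qquad|\eta(x')-v|\le v/4.$$

Suppose that in addition $\eta(x'')\le n^{0.3}/8$. The slope of $\eta$ from $0$ to $x'$ is then at least $n^{1.2}/2$, and that from $0$ to $x''$ is at most $n^{1.2}/4$. So the second divided difference at $0,x',x''$ is at most $-n^{2.1}/4$. This difference is an average of half the second derivative of $\eta$. Given $A$, it is therefore centered normal with variance at most $3A^4$. The prior probability of the event is at most

$$P(A>n^{0.84})+\exp(-n^{0.84}/96)\le\exp(-cn^{0.84}),$$

which is negligible by (12). Thus the posterior concentrates on $\eta(x'')>n^{0.3}/8$, where

$$\|\eta-\eta_0\|_{1,n}\ge n^{-0.2}(n^{0.3}/8-1)>n^{0.1}/9.$$

(b) Let the design alternate between $0$ and $1$. Put

$$\phi(z)=\cos^2(\pi z/2)1_{\{|z|\le1\}},\qquad \bar\phi(z)=\tfrac12\{\phi(z-5)+\phi(z+5)\},\qquad f_{0,x}=(1-x)\phi+x\bar\phi.$$

If $d_n(\eta,0)<1/2$ and $n\ge2$, then $|\eta(0)|<1$ and $|\eta(1)|<1$. Now $\mathsf E_0R_n(\eta,f)$ is the probability under $(\eta,f)$ that every $y_i$ lies in the support of its true law. For a homoscedastic $f$, this is at most

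$$\Big(\int_{|z|\le2}f\int_{3\le|z|\le7}f\Big)^{\lfloor n/2\rfloor}\le4^{-\lfloor n/2\rfloor}.$$

So the integral of $R_n$ over $\{d_n<1/2\}$ is a.s. at most $2^{-n}e^{o(n)}$.

Let $\eta_1(x)=5(x-1)$. Under $(\eta_1,\bar\phi)$, the response density is correct at $x=1$ and is at least half the true density at $x=0$. Thus $R_n(\eta_1,\bar\phi)\ge2^{-\lceil n/2\rceil}$. Apply Lemma 3 with $(\eta_1,\bar\phi)$ in the role of the truth. Its two bounds at most double under the actual law, so the argument for (11) gives $\int R_n\,\mathrm d\Pi\ge2^{-n/2}e^{-o(n)}$ a.s. The ratio of the two integrals tends to zero. □
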